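# LOCAL ESTIMATES AND SHARP CONSTANTS FOR THE TAIL DISTRIBUTION AND MOMENTS OF WIENER–ITÔ INTEGRALS

Claude

*Autonomous unpublished manuscript*

> Major bounded the moments and tails of a $k$-fold Wiener–Itô integral $F$ by partition norms of its kernel. Latała's theorem determines the moments and the logarithm of the tail up to factors depending on $k$. We go beyond both results, uniformly in the kernel. First we prove a two-sided estimate of Latała's type for the ratio $P(|F|>y)/P(|F|>x)$. It holds if $x$ exceeds a constant multiple of the standard deviation and $y/x-1$ exceeds an exponentially small threshold. Then we find the asymptotically exact constants for the moments, the logarithm of the tail and the logarithm of this ratio. They are valid outside at most $k$ transition intervals and are given by explicit norms of the kernel. Examples show that the threshold cannot be omitted, and that the local estimate fails for sums of integrals of different orders.

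## 1. Introduction. Statement of the main results.

Our aim is to describe the tail of a Wiener–Itô integral so precisely that its values at two nearby points can be compared. We begin with the notation and the results to be improved.

Let $\mu_W$ be a white noise with a non-atomic $\sigma$-finite reference measure $\mu$. Let $f\ne0$ be a symmetric, square integrable function of $k\ge2$ variables. Put
$$
F=k!I_k(f)=\int f(x_1,\dots,x_k)\,\mu_W(dx_1)\dots\mu_W(dx_k),\qquad \sigma^2=EF^2,
$$
$$
S(x)=P(|F|>x),\qquad H(x)=-\log S(x).
$$
We write $N$ for a standard normal variable, $\|\cdot\|_p$ for the $L_p$-norm of a random variable, and $D$ for the Malliavin derivative (see [19]). The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

For $1\le s\le k$ let $V_s(f)$ be the supremum of $\int f\prod_{r=1}^s h_r(x_j,\,j\in A_r)\,d\mu^k$. The supremum is over all partitions $\{A_1,\dots,A_s\}$ of $\{1,\dots,k\}$ and all functions $h_r$ with $L_2$-norm at most 1. The main theorem of Major [16] consists of the following estimate and a tail bound derived from it.

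**Theorem A.** *Put $R=\max_{2\le s\le k}(V_s(f)/V_1(f))^{1/(s-1)}$. Then*
$$
\|F\|_{2M}\le C(k)V_1(f)\max(M^{1/2},M^{k/2}R),\qquad M=1,2,\dots
$$

To get exact constants we replace $V_s$ by an equivalent norm. Let $\mathcal H$ be the Hilbert space of sequences $g=(g_1,\dots,g_k)$, where $g_j$ is a symmetric function of $j$ variables, with $|g|^2=\sum_j j!\int g_j^2\,d\mu^j$. Define
$$
w_s=\frac{k!}{s!}\sup_{|g|\le1}\Big|\sum_{\substack{j_1+\dots+j_s=k\\ j_1,\dots,j_s\ge1}}\langle f,g_{j_1}\otimes\dots\otimes g_{j_s}\rangle\Big|. \tag{1.1}
$$
Then $w_1=\sigma$, $w_k=V_k(f)$ and $w_s\asymp V_s(f)$; see Section 2. Put
$$
W(p)=\max_{1\le s\le k}w_sp^{s/2},\qquad \eta(x)=\frac12\min_{1\le s\le k}\Big(\frac x{w_s}\Big)^{2/s}.
$$
Thus $W(2\eta(x))=x$, and
$$
u^{2/k}\eta(x)\le\eta(ux)\le u^2\eta(x)\quad\text{for }u\ge1. \tag{1.2}
$$

The next result of Latała [13] is stronger than Theorem A. Its proof was questioned in [16], but the theorem is true; see also [15] and [17]. The form below follows from Theorem 1.3 of Adamczak and Wolff [1].

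**Theorem B.** *With constants depending only on $k$, we have $\|F\|_p\asymp W(p)$ for $p\ge2$, and*
$$
C^{-1}e^{-C\eta(x)}\le S(x)\le Ce^{-\eta(x)/C}\quad\text{for }x>0 .
$$

The two bounds on $S(x)$ differ by a factor exponential in $\eta(x)$. So they do not show on what scale the tail decreases, and they do not identify the constant in the exponent. Our two theorems address these questions. Both use Latała's theorem in their proofs.

Given $K>0$, call a pair $0<x<y$ *$K$-admissible* if at least one of the following conditions holds:
$$
y\ge\big(1+e^{-K\eta(x)}\big)x\qquad\text{or}\qquad E\big(\sigma/|DF|\big)^4\le e^{K\eta(x)}. \tag{1.3}
$$

**Theorem about the local behaviour of the tail distribution.** *For every $K>0$ there is a constant $C=C(k,K)$ such that for all $K$-admissible pairs with $x\ge C\sigma$*
$$
e^{-C(\eta(y)-\eta(x))}\le\frac{P(|F|>y)}{P(|F|>x)}\le e^{-(\eta(y)-\eta(x))/C}. \tag{1.4}
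$$
*The upper bound holds for all $y>x\ge C\sigma$.*

Call a number $p$ *$L$-regular with index $s$* if $p\ge2L$ and $W(q)=w_sq^{s/2}$ for all $q\in[p/L,pL]$. Call a level $x$ $L$-regular if $p=2\eta(x)$ is. The index attaining the maximum in $W$ changes at most $k-1$ times. Hence the numbers $p\ge2$ which are not $L$-regular are covered by at most $k$ intervals of the form $[a,L^2a]$.

**Theorem about the sharp constants.** *There are $\alpha=\alpha(k)>0$ and, for every $K>0$, a constant $C=C(k,K)$ such that the following statements hold for $L\ge C$. In each of them $|\theta|\le CL^{-\alpha}$.*

*(a) If $p$ is $L$-regular with index $s$, then $\|F\|_p=(1+\theta)\,w_s\|N^s\|_p$.*

*(b) If the level $x$ is $L$-regular, then $P(|F|>x)=e^{-(1+\theta)\eta(x)}$.*

*(c) If $x<y$ is a $K$-admissible pair of $L$-regular levels, then*
$$
\frac{P(|F|>y)}{P(|F|>x)}=e^{-(1+\theta)(\eta(y)-\eta(x))}. \tag{1.5}
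$$

For instance, if $k=3$, then $w_2=3V_2(f)/\sqrt2$, and the exact exponent is
$$
\eta(x)=\min\Big(\frac{x^2}{12V_1(f)^2},\ \frac{x}{3\sqrt2\,V_2(f)},\ \frac12\Big(\frac x{V_3(f)}\Big)^{2/3}\Big).
$$

*Remark.* For $x\ge C\sigma$ and $h\ge xe^{-K\eta(x)}$ relation (1.4) gives
$$
P(x<|F|\le x+h)\asymp\min\Big(1,\frac{h\eta(x)}x\Big)P(|F|>x).
$$
Here the constants multiply the probability itself and not its logarithm. Under the second condition in (1.3), the density of $|F|$ is comparable with $\eta'(z)S(z)$ for almost all $z\ge x$. By (1.5), at $L$-regular levels the conditional law of $\eta'(x)(|F|-x)$ given $|F|>x$ tends to the standard exponential law as $L\to\infty$, uniformly in $f$.

Section 2 contains the tools about Gaussian polynomials, a general form of statement (a) called the Moment Proposition, and a comparison with earlier work. In Section 3 both theorems are reduced to this proposition and to an inequality called the Gradient Estimate. The latter is proved in Section 4 and the former in Section 5. Section 6 discusses the restrictions in the theorems.

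## 2. Polynomials of Gaussian random variables. Earlier results.

Let $X$ be a standard normal vector in a Euclidean space. We identify a real polynomial $Q$ of degree at most $k$ with the random variable $Q(X)$. In this setting $D$ is the ordinary derivative, and the elements of $\mathcal H$ are sequences of symmetric tensors. No constant will depend on the dimension.

We use Latała's theorem in two forms, both valid for $p\ge2$. If $A$ is a $d$-linear form, $d\le k$, and $Y_1,\dots,Y_d$ are independent standard normal vectors, then by [13]
$$
\|A(Y_1,\dots,Y_d)\|_p\asymp\sum_{r=1}^dV_r(A)p^{r/2}. \tag{2.1}
$$
Here $V_r$ is defined as before, and $A$ need not be symmetric. By Theorem 1.3 of [1],
$$
\|Q-EQ\|_p\asymp\sum_{1\le r\le d\le k}V_r(ED^dQ)\,p^{r/2}. \tag{2.2}
$$

Introduce the random element $\zeta(Q)=(D^jQ/j!)_{1\le j\le k}$ of $\mathcal H$, and the polynomials
$$
Q_g=\langle g,\zeta(Q)\rangle=\sum_j\langle g_j,D^jQ\rangle,\qquad g\in\mathcal H .
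$$
The vector $E\zeta(Q)$ is the sequence of kernels in the chaos expansion of $Q-EQ$. Let $Z_g$ denote the centred polynomial of degree at most $k$ with $E\zeta(Z_g)=g$. Then $EZ_g^2=|g|^2$.

Define symmetric $r$-linear forms on $\mathcal H$ by $\Phi_0^Q=EQ$ and
$$
\Phi^Q_r(g^1,\dots,g^r)=\frac1{r!}\sum_{j_1,\dots,j_r\ge1}\big\langle ED^{j_1+\dots+j_r}Q,\ g^1_{j_1}\otimes\dots\otimes g^r_{j_r}\big\rangle .
$$
We write $\Phi_r^Q(g)$ if all arguments equal $g$, and we put $w_r(Q)=\sup_{|g|\le1}|\Phi_r^Q(g)|$. For $Q=F$ this agrees with (1.1).

By a theorem of Banach [3], a symmetric multilinear form on a Hilbert space has the same norm as its restriction to the diagonal. So $w_r(Q)$ is also the supremum over $r$ different unit vectors. Choosing each of them with a single non-zero component, we see that $w_r(Q)\asymp\max_dV_r(ED^dQ)$. Banach's theorem also gives $w_k=V_k(f)$. Thus (2.2) reads
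$$
\|Q-EQ\|_p\asymp\sum_{r=1}^kw_r(Q)p^{r/2},\qquad \|Q\|_p\asymp\sum_{r=0}^kw_r(Q)p^{r/2}. \tag{2.3}
$$
Since $\Phi_r^{Q_g}=(r+1)\Phi_{r+1}^Q(g,\cdot,\dots,\cdot)$, we also have
$$
w_r(Q_g)\le(r+1)\,w_{r+1}(Q)\,|g| . \tag{2.4}
$$

Let $1\le s\le k$. We say that $Q$ satisfies *condition $(s,p,L)$* if $p\ge2L$ and
$$
w_r(Q)q^{r/2}\le q^{s/2}\quad\text{for all }0\le r\le k\text{ and }p/L\le q\le pL .
$$

**Moment Proposition.** *There are $\alpha>0$ and $C$, depending only on $k$, with the following property. If $L\ge C$ and $Q$ satisfies condition $(s,p,L)$, then*
$$
\|Q\|_p\le\big(w_s(Q)+CL^{-\alpha}\big)\|N^s\|_p . \tag{2.5}
$$
*If in addition $w_s(Q)=1$, then*
$$
\|Q\|_p\ge(1-CL^{-\alpha})\|N^s\|_p. \tag{2.6}
$$

We also need bounds on derivatives. Below $\|D^jQ\|$ is the norm of $D^jQ$ as a $j$-linear form.

**Lemma about the derivatives.** *Let $p\ge2$, and let $Y$ be an independent copy of $X$. Every polynomial $Q$ of degree at most $k$ with values in a Euclidean space satisfies*
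$$
\|DQ(X)[Y]\|_p\le k\|Q\|_p. \tag{2.7}
$$
*If $Q$ is real valued, then*
$$
\big\|\,\|D^jQ\|\,\big\|_p\le Cp^{-j/2}\|Q\|_p,\qquad \|\zeta(Q)\|_p\le Cp^{-1/2}\|Q\|_p . \tag{2.8}
$$

*Proof.* The function $\tau(\phi)=Q(X\cos\phi+Y\sin\phi)$ is a trigonometric polynomial of degree at most $k$. The interpolation formula of M. Riesz [22, Chapter X] gives $\tau'(0)=\sum_ic_i\tau(\phi_i)$, with fixed nodes and coefficients such that $\sum|c_i|=k$. Each $\tau(\phi_i)$ has the law of $Q(X)$, and (2.7) follows.

Iteration yields $\|D^jQ(X)[Y_1,\dots,Y_j]\|_p\le k^j\|Q\|_p$. Apply (2.1) conditionally on $X$. The terms $r=j$ and $r=1$ give the two parts of (2.8). ∎

A general integral $F$ is a function of countably many independent standard normal variables. Its conditional expectations given the first $n$ of them are polynomials in the $k$-th chaos. They converge to $F$ in every $L_p$, together with all derivatives, and their norms $w_r$ converge as well. Hence (2.8) holds for $F$.

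If $p$ is $L$-regular with index $s$ for $F$, then it is $L/2$-regular with the same index for all sufficiently good approximations. Divided by their norm $w_s$, these satisfy condition $(s,p,L/2)$. So *statement (a) follows from the Moment Proposition.*

**Comparison with earlier results.** Recent extensions of Theorem B treat other distributions (Meller [18]) and Banach space valued chaoses (Zhao [21]). Like Theorem B, they determine the moments up to constant factors.

Exact constants were known at the two ends of the range.

- Borell [4] found $\lim_{x\to\infty}x^{-2/k}H(x)$ for a fixed kernel. Hashorva, Korshunov and Piterbarg [12] obtained tail expansions for a fixed homogeneous function of finitely many variables, under non-degeneracy assumptions.
- Schulte and Thäle [20] and Fang and Koike [9] proved Cramér-type theorems in an initial part of the range $s=1$. There they are more precise than (b).
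- Galatan [11] proved the sharp inequality $\|F\|_p\ge\sigma\|N\|_p$ for $p\ge2$.

These results give neither the constants for $1<s<k$ nor a local estimate that is uniform in the kernel over the whole tail. The upper bound in (1.4) can also be obtained from Theorem B and the dilation inequalities for polynomials under log-concave measures (see [10]). The new part of (1.4) is the lower bound.

Several ideas in the proofs come from elsewhere. The rotation in the lemma is due to Maurey and Pisier, and Eskenazis and Ivanisvili [8] combined it with Bernstein's inequality. Integration by parts with a cut-off is a standard device of Malliavin calculus. The covering of a set of gradients in Section 5 follows an idea of Chatterjee and Dembo [5] and Eldan [7]. The extraction of an almost Gaussian part of a polynomial is in the spirit of De and Servedio [6].

## 3. Smoothing of the tail distribution. Reduction of the theorems.

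The following result says that a Wiener–Itô integral is very unlikely to be large and flat at the same time.

**Gradient Estimate.** *For every $A\ge1$ there is a $\delta_0=\delta_0(k,A)>0$ with the following property. If $G$ is a $k$-fold Wiener–Itô integral, $p\ge2$ and $\|G\|_p\le A$, then*
$$
P\big(|G|>\tfrac12,\ p|DG|^2<\delta_0\big)\le2e^{-p}.
$$

With its help we approximate $H$ by a smooth function. In this section constants may depend on $k$ and $K$.

**Smoothing Proposition.** *If $\eta=\eta(x)\ge C$, then there is a twice continuously differentiable function $\varphi$ on $[\frac12,2]$ such that*
$$
c\eta\le\varphi'\le C\eta,\qquad \varphi''\le C\eta,\qquad 0\le\varphi(u)-H(ux)\le e^{-K\eta}, \tag{3.1}
$$
*and $S(ux)-e^{-\varphi(u)}$ is non-increasing. If $1<u\le2$ and the pair $x<ux$ is $K$-admissible, then*
$$
\big|H(ux)-H(x)-(\varphi(u)-\varphi(1))\big|\le u-1. \tag{3.2}
$$

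*Proof.* Put
$$
G=\frac Fx,\qquad \Gamma=\eta|DG|^2,\qquad B=1+\sum_{j=0}^3\eta^{j/2}\|D^jG\| .
$$
By Theorem B, $S(2x)\ge e^{-C_0\eta}$ with $C_0=C_0(k)$. Let $p=4(C_0+K+2)\eta$. Theorem B and (2.8) give $\|G\|_p\le C$ and $\|B\|_p\le C$. By Hölder's inequality,
$$
E\big(B^2\,\big|\,|G|>u\big)\le S(2x)^{-2/p}\|B\|_p^2\le C\quad\text{for }\tfrac12\le u\le2. \tag{3.3}
$$
The Gradient Estimate provides a $\delta=\delta(k,K)>0$ such that
$$
P\big(|G|>\tfrac12,\ \Gamma<2\delta\big)\le2e^{-p}. \tag{3.4}
$$

Fix a smooth non-decreasing function $\chi$ which equals 0 on $[0,1]$ and 1 on $[2,\infty)$. Write $\chi_\varepsilon=\chi(\Gamma/\varepsilon)$, and define
$$
\bar S(u)=E(\chi_\delta;\,|G|>u),\qquad\varphi=-\log\bar S,\qquad\Delta(u)=S(ux)-\bar S(u).
$$
The function $\Delta$ is non-increasing, and $0\le\Delta\le2e^{-p}$ by (3.4). This proves the last relation in (3.1).

To differentiate $\bar S$, consider the class of finite sums $R=\sum a_i(\Gamma)Q_i$. Here each $Q_i$ lies in a finite sum of chaoses, and each $a_i$ is smooth, vanishes near zero, and is bounded together with its derivatives. This class is preserved by the operators
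$$
\partial R=\frac\eta\Gamma\langle DR,DG\rangle,\qquad \partial^*R=\frac{k\eta G}{\Gamma}R+\frac{\partial\Gamma}\Gamma R-\partial R .
$$
Since $D^*DG=kG$, the variable $\partial^*R$ is the divergence of $\eta R\,DG/\Gamma$. Hence $E[R\psi'(G)]=E[\psi(G)\partial^*R]$ for smooth $\psi$ with compactly supported derivative. The law of $G$ has no atoms, so this means that
$$
-\frac d{du}E(R;\,G>u)=E(\partial^*R;\,G>u), \tag{3.5}
$$
and the right-hand side is continuous in $u$.

We have $\partial\Gamma=2b/\Gamma$, where $b=\eta^2D^2G[DG,DG]$ satisfies $|b|\le B\Gamma$. Moreover,
$$
\partial b=\frac{\eta^3}\Gamma\Big(D^3G[DG,DG,DG]+2\,|D^2G[DG,\cdot]|^2\Big).
$$
As $\Gamma\le B^2$, it follows that $|\partial\Gamma|\le2B$, $|\partial b|\le3B^2$ and $|\partial^2\Gamma|\le10B^2/\Gamma$. Now
$$
\partial^*\chi_\varepsilon=\frac{k\eta G}\Gamma\chi_\varepsilon+\Big(\frac{\chi_\varepsilon}\Gamma-\frac{\chi'(\Gamma/\varepsilon)}\varepsilon\Big)\partial\Gamma . \tag{3.6}
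$$
Take $\varepsilon=\delta$ and apply $\partial^*$ once more. All terms vanish on $\{\Gamma<\delta\}$, and $\partial G=1$. We get
$$
\partial^*\chi_\delta=\frac{k\eta G}\Gamma\chi_\delta+O(B),\qquad \partial^*\partial^*\chi_\delta=\Big(\frac{k\eta G}\Gamma\Big)^2\chi_\delta+O(\eta B^2).
$$

The same calculation applies to $-G$. Put $\Lambda=k\eta|G|/\Gamma$, and let $E_u$ denote expectation with the probability density $\chi_\delta1_{\{|G|>u\}}/\bar S(u)$. Relations (3.3) and (3.5) yield
$$
\varphi'(u)=E_u\Lambda+O(1),\qquad \bar S''(u)/\bar S(u)=E_u\Lambda^2+O(\eta).
$$
Here $E_u\Lambda\le k\eta\delta^{-1}E_uB\le C\eta$. By Jensen's inequality, $E_u\Lambda\ge k\eta/(2E_u\Gamma)\ge c\eta$. Finally,
$$
\varphi''=(\varphi')^2-\bar S''/\bar S=(E_u\Lambda)^2-E_u\Lambda^2+O(\eta)\le C\eta .
$$
This proves (3.1), which implies (3.2) under the first condition in (1.3).

Assume the second condition. Then $\Gamma>0$ almost surely. Since $x\le C\sigma\eta^{k/2}$, we have $\|1/\Gamma\|_2\le C\eta^{k-1}e^{K\eta/2}$. For $\varepsilon<\delta$ formula (3.6) gives
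$$
|\partial^*(\chi_\varepsilon-\chi_\delta)|\le C\eta B\,\Gamma^{-1}1_{\{\Gamma<2\delta\}} .
$$
Use (3.5) for $G$ and $-G$, and let $\varepsilon\to0$. By (3.4), the function $\Delta$ is Lipschitz with constant at most
$$
C\eta\|B\|_4\|1/\Gamma\|_2\,e^{-p/4}\le e^{-(C_0+1)\eta}.
$$
We also have $e^\varphi\le Ce^{C_0\eta}$. Therefore $\varphi(u)-H(ux)=\log(1+e^{\varphi(u)}\Delta(u))$ has Lipschitz constant at most 1 for large $\eta$. This gives (3.2). ∎

*Proof of the theorem about the local behaviour.* The condition $x\ge C\sigma$ makes $\eta(x)$ as large as we need. Since $\Delta$ is non-increasing, $S(x)-S(ux)\ge\bar S(1)-\bar S(u)$ for $u\in[1,2]$. So $H'(x)\ge c\eta(x)/x$ wherever $H$ is differentiable. By (1.2), $\eta'(x)\le2\eta(x)/x$ almost everywhere. As $H$ is monotone, integration gives $H(y)-H(x)\ge\frac c2(\eta(y)-\eta(x))$ for all $y>x$.

For an admissible pair with $y\le2x$, relations (3.1), (3.2) and (1.2) give
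$$
H(y)-H(x)\le C\eta(x)(y/x-1)\le C'(\eta(y)-\eta(x)).
$$
For $y>2x$, Theorem B and (1.2) give $H(y)\le C\eta(y)\le C'(\eta(y)-\eta(x))$. ∎

*Proof of statements (b) and (c) with the help of (a).* Let $x$ be $L$-regular with index $s$. Put $\eta=\eta(x)$ and $\varepsilon=L^{-\alpha}$, where $\alpha\le1$ is the exponent in (a). Then $\varepsilon\eta\ge1$.

The variable $\xi=\frac12(|F|/w_s)^{2/s}$ satisfies $S(x)=P(\xi>\eta)$. For $\eta\le z\le2\eta$ the number $2z/s$ is $L/k$-regular with index $s$. So (a) and Stirling's formula give
$$
\log E\xi^z=z\log z-z+O(\varepsilon\eta). \tag{3.7}
$$
Markov's inequality with $z=\eta$ shows that $H(x)\ge(1-C\varepsilon)\eta$.

For the converse we use Cramér's tilting argument. Put $v=(1+\lambda)\eta$ and $z=(1+2\lambda)\eta$, where $\lambda=C_1\sqrt\varepsilon$. Then
$$
E(\xi^v;\xi\le\eta)\le\eta^{v-\eta}E\xi^\eta,\qquad E(\xi^v;\xi>z)\le z^{v-z}E\xi^z .
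$$
By (3.7) both bounds are at most $e^{(C\varepsilon-c\lambda^2)\eta}E\xi^v$. This is at most $\frac14E\xi^v$ if $C_1$ is large. Hence $S(x)\ge\frac12z^{-v}E\xi^v\ge e^{-(1+C\lambda)\eta}$. This proves (b) with exponent $\alpha/2$.

For $\frac12\le u\le2$ the level $ux$ is $L/4$-regular, and $\eta(ux)=u^{2/s}\eta$. Put $d(u)=\varphi(u)-u^{2/s}\eta$. By (b) and (3.1), $|d|\le C\sqrt\varepsilon\,\eta$ and $d''\le C\eta$. For $1\le u\le\frac32$ and $h=\varepsilon^{1/4}$ we thus have
$$
d(u\pm h)\le d(u)\pm hd'(u)+C\eta h^2 .
$$
The two choices of sign give $|d'(u)|\le C\varepsilon^{1/4}\eta$. Together with (3.2) and $\eta\ge L$, this proves (1.5) for $y\le\frac32x$, with exponent $\alpha/4$. For larger $y$ apply (b) to both levels, and use $\eta(y)\le C(\eta(y)-\eta(x))$. ∎

## 4. The proof of the Gradient Estimate.

The event in question is defined by strict inequalities, and conditional expectations do not increase $\|G\|_p$. So we may assume that $G$ is a polynomial of a finite-dimensional vector $X$. By symmetry it suffices to show that the set
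$$
\Omega=\{G>\tfrac12,\ p|DG|^2<\delta_0\}
$$
has probability less than $e^{-p}$. Suppose that this is false.

Let $h=1_\Omega/P(\Omega)$ and $h_t=T_th$, where $T_t$ is the Ornstein–Uhlenbeck semigroup. Put $J(t)=E(|Dh_t|^2/h_t)$. De Bruijn's identity (see [2]) states that $\frac d{dt}E(h_t\log h_t)=-J(t)$ for $t>0$. Since $h_t\le e^p$, the entropy $E(h_t\log h_t)$ lies in $[0,p]$. Therefore
$$
\int_0^1J(t)\,dt\le p. \tag{4.1}
$$

On the other hand, $T_tG=e^{-kt}G$ and $D^*DG=kG$. So for $0<t\le1$
$$
\tfrac12ke^{-k}\le kE(Gh_t)=E\langle DG,Dh_t\rangle\le J(t)^{1/2}\big(E(|DG|^2h_t)\big)^{1/2}. \tag{4.2}
$$

Put $X_\phi=X\cos\phi+Y\sin\phi$, where $Y$ is an independent copy of $X$ and $\phi=\arccos e^{-t}\le\sqrt{2t}$. Then
$$
E(|DG|^2h_t)=E\big(|DG(X_\phi)|^2\,\big|\,X\in\Omega\big).
$$
Integrate the derivative of $DG(X_\phi)$ with respect to the angle. Rotation invariance, (2.7) applied to $DG$, and (2.8) give
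$$
\|DG(X_\phi)-DG(X)\|_p\le k\phi\|DG\|_p\le CA\sqrt{t/p}.
$$
Conditionally on an event of probability at least $e^{-p}$, the $L_2$-norm of a variable is at most $e$ times its unconditional $L_p$-norm. By the definition of $\Omega$ we obtain
$$
E(|DG|^2h_t)\le C(\delta_0+A^2t)/p .
$$

Now (4.2) gives $J(t)\ge cp/(\delta_0+A^2t)$ with $c=c(k)$. By (4.1),
$$
1\ge cA^{-2}\log(1+A^2/\delta_0).
$$
This is impossible if $\delta_0$ is small enough. ∎

## 5. The proof of the Moment Proposition.

Constants in this section depend only on $k$, and $L$ is large. Let $Q$ satisfy condition $(s,p,L)$. Write $\Phi_r=\Phi_r^Q$ and $w_r=w_r(Q)$. We have $w_s\le1$, and by (2.3) $\|Q\|_q\le Cq^{s/2}$ on $[p/L,pL]$. The condition at the two endpoints of this interval implies
$$
w_rq^{r/2}\le L^{-1/4}q^{s/2}\quad\text{if }r\ne s\text{ and }p/\sqrt L\le q\le p\sqrt L. \tag{5.1}
$$

### Three auxiliary facts

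Let $Z$ be a polynomial of degree at most $k$, let $n\ge4k$ be an integer, and put $(n)_r=n(n-1)\cdots(n-r+1)$. The first fact is the identity
$$
E(QZ^n)=\sum_{r=0}^k(n)_r\,E\big[Z^{n-r}\Phi_r(\zeta(Z))\big]. \tag{5.2}
$$
Indeed, the chaos expansion gives $E(QZ^n)=\sum_d\langle ED^dQ,ED^d(Z^n)\rangle/d!$. The tensor $D^d(Z^n)/d!$ represents the part of degree $d$ in $h$ of
$$
Z(X+h)^n=\Big(Z+\sum_j\langle\zeta_j(Z),h^{\otimes j}\rangle\Big)^n .
$$
The binomial theorem now yields (5.2).

The second fact is
$$
\|Z\|_n^{n-m}\le C\,E|Z|^{n-m}\quad\text{for }0\le m\le k. \tag{5.3}
$$
It follows from Hölder's inequality $\|Z\|_n\le\|Z\|_{n-m}^{1-2m/n}\|Z\|_{2(n-m)}^{2m/n}$, because $\|Z\|_{2q}\le C\|Z\|_q$ by (2.3).

For the third fact let $\mathcal K\subset\mathcal H$ be the closed convex hull of the vectors $\pm\Phi_s(\cdot,g^2,\dots,g^s)$ with $|g^i|\le1$. Put $\|b\|_*=\sup_{\kappa\in\mathcal K}\langle b,\kappa\rangle$. Then
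$$
|\Phi_s(a)-\Phi_s(b)|\le s\|a-b\|_*\max(|a|,|b|)^{s-1}. \tag{5.4}
$$
We claim that every random element $\beta$ of $\mathcal H$ satisfies
$$
\big\|\,\|\beta\|_*\big\|_q\le C\sup_{|b|\le1}\|\langle b,\beta\rangle\|_q\quad\text{for }p/L\le q\le pL . \tag{5.5}
$$

Let $Y_1,\dots,Y_s$ be standard normal vectors in $\mathcal H$, independent of each other and of $\beta$. Put $\Theta=\Phi_s(\cdot,Y_2,\dots,Y_s)$. A partition of the arguments of $\Phi_s$ into $r$ classes induces a partition of the indices of each $ED^dQ$ into $r$ classes. So $V_r(\Phi_s)\le Cw_r$, and (2.1) gives
$$
\sqrt q\,\|\Theta\|_q\le C\|\Phi_s(Y_1,\dots,Y_s)\|_q\le Cq^{s/2}.
$$
For fixed $b$, the lower bound in (2.1) gives $\|b\|_*\le Cq^{(1-s)/2}\|\langle b,\Theta\rangle\|_q$. Substitute $b=\beta$, take the $L_q$-norm, and integrate first with respect to $\beta$. This proves (5.5).

Taking $\beta=Y_1$ and $q=p/L$, we get in particular
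$$
E\|Y_1\|_*\le C\sqrt{p/L}. \tag{5.6}
$$

### A recursion for the moments

Put $m_n=EQ^n$ and $\zeta=\zeta(Q)$. Let $n\in[p/\sqrt L,p\sqrt L]$ be even, and apply (5.2) to $E(Q\cdot Q^{n-1})$. By Hölder's inequality and (2.8), the $r$-th term is at most $Cw_rn^{r/2}\|Q\|_n^{n-1}$ in absolute value. So (5.1) and (5.3) give
$$
m_n=(n-1)_s\,E\big[Q^{n-1-s}\Phi_s(\zeta)\big]+O(L^{-1/4}n^sm_{n-2}). \tag{5.7}
$$

If $s=1$, then $\Phi_1(\zeta)=Q_a$ with $a=E\zeta$. Here $|a|=w_1$ and $EQ_a=w_1^2$. By (2.3), (2.4) and (5.1), $\|Q_a-w_1^2\|_n\le CL^{-1/4}$. Using (5.3) again, we obtain
$$
m_n=(n-1)\big(w_1^2+O(L^{-1/4})\big)m_{n-2}\qquad\text{if }s=1. \tag{5.8}
$$

### Proof of the upper bound (2.5)

We prove (2.5) with an exponent $\alpha_s$ by induction on $s$. Let $\gamma=1/10$ if $s=1$, and $\gamma=\min(1/10,\alpha_{s-1}/2)$ otherwise. Put
$$
\varepsilon=L^{-\gamma},\qquad\lambda=\varepsilon^{1/(s+2)},\qquad w=w_s+\lambda,
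$$
$$
\nu_n=w^nEN^{sn},\qquad R_n=\max(1,m_n/\nu_n).
$$
Note that $\varepsilon\le\lambda w^2$, $\varepsilon\le\lambda w^{s+1}$, and $\nu_n=(1+O(1/n))(sn)^sw^2\nu_{n-2}$. We claim that
$$
R_n\le(1+C\lambda)R_{n-2}\quad\text{for even }n\in[\varepsilon p,2p]. \tag{5.9}
$$

For $s=1$ this follows from (5.8). Let $s\ge2$, and put
$$
q=\frac{s(n-2)}{s-1},\qquad\rho=n^{(s-1)/2}.
$$
Then $q\in[p/\sqrt L,p\sqrt L]$ and $\|N^{s-1}\|_q\asymp\rho$. By (2.8), $\|\zeta\|_{2q}\le C\rho$.

We first remove a part of $\zeta$ which has little effect on $\Phi_s$. Let $\pi$ be the point nearest to $\zeta$ in the convex set $\mathcal B=\{c:\|c\|_*\le\varepsilon\rho\}$, and put $\bar\zeta=\zeta-\pi$. Since $0\in\mathcal B$, both $|\pi|$ and $|\bar\zeta|$ are at most $|\zeta|$.

If $\bar\zeta\neq0$, the unit vector $b=\bar\zeta/|\bar\zeta|$ satisfies
$$
0\le\sup_{c\in\mathcal B}\langle b,c\rangle=\langle b,\pi\rangle\le|\zeta| .
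$$
Hence $|\bar\zeta|\le\langle b,\zeta\rangle$. By the bipolar theorem, $b\in\varepsilon^{-2}\mathcal K$ whenever $|\zeta|\le\rho/\varepsilon$.

Sudakov's inequality [14, Theorem 3.18] states that a set $T\subset\mathcal H$ has an $h$-net in $T$ whose cardinality has logarithm at most $Ch^{-2}(E\sup_{b\in T}\langle b,Y_1\rangle)^2$. Apply it to the intersection of $\varepsilon^{-2}\mathcal K$ with the unit ball. By (5.6) we get a non-random $\varepsilon^2$-net $\mathcal N$ of this set with
$$
\log|\mathcal N|\le C\varepsilon^{-8}p/L\le C\varepsilon q .
$$
Considering the cases $|\zeta|\le\rho/\varepsilon$ and $|\zeta|>\rho/\varepsilon$ separately, we find that
$$
|\bar\zeta|\le\max_{b\in\mathcal N}|Q_b|+\varepsilon\rho+\varepsilon|\zeta|^2/\rho .
$$

By (2.4), each $Q_b/k$ with $|b|\le1$ satisfies condition $(s-1,q,\sqrt L)$, and $w_{s-1}(Q_b)\le sw_s$. The induction hypothesis therefore gives
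$$
\|\bar\zeta\|_q\le|\mathcal N|^{1/q}\max_{b\in\mathcal N}\|Q_b\|_q+C\varepsilon\rho\le(sw_s+C\varepsilon)\|N^{s-1}\|_q .
$$
By (5.4), $|\Phi_s(\zeta)|\le w_s|\bar\zeta|^s+s\varepsilon\rho|\zeta|^{s-1}$. Hence
$$
\|\Phi_s(\zeta)\|_{q/s}\le(s^sw_s^{s+1}+C\varepsilon)\|N^{s-1}\|_q^s\le(1+C\lambda)s^sw^{s+1}\big(EN^{s(n-2)}\big)^{s/q}.
$$

The number $q$ was chosen so that $(n-2)(1-s/q)=n-1-s$. By Hölder's inequality the main term in (5.7) is at most
$$
n^sm_{n-2}^{1-s/q}\|\Phi_s(\zeta)\|_{q/s}\le(1+C\lambda)R_{n-2}(sn)^sw^nEN^{s(n-2)}\le(1+C'\lambda)R_{n-2}\nu_n .
$$
The error term in (5.7) is at most $C\lambda R_{n-2}\nu_n$. This proves (5.9).

Let $n_0$ and $n_1$ be the smallest even integers not less than $\varepsilon p$ and $p$ respectively. Since $w\ge\lambda$, we have $R_{n_0}\le(C/\lambda)^{n_0}$. Iteration of (5.9) gives
$$
R_{n_1}^{1/n_1}\le(1+C\lambda)(C/\lambda)^{2\varepsilon}\le1+C'\lambda .
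$$
Also $\|N^s\|_{n_1}\le(1+C/p)\|N^s\|_p$. Thus $\|Q\|_p\le\|Q\|_{n_1}\le(w_s+C\lambda)\|N^s\|_p$. This is (2.5) with $\alpha_s=\gamma/(s+2)$.

### Proof of the lower bound (2.6)

Let $w_s=1$, and choose a unit vector $g$ with $|\Phi_s(g)|=1$. We replace it by a vector $a$ for which $Z_a$ is almost Gaussian. Let $a$ be the point nearest to $g$ in the symmetric convex set
$$
\mathcal D=\big\{c\in\mathcal H:\ w_r(Z_c)\le(p\sqrt L)^{(1-r)/2}\text{ for }2\le r\le k\big\}.
$$
Then $|a|\le1$, and $\langle g-a,c\rangle\le\langle g-a,a\rangle\le1$ for all $c\in\mathcal D$.

Let $\kappa=\Phi_s(\cdot,g^2,\dots,g^s)$ with $|g^i|\le1$. Then $s!Z_\kappa$ is the centred version of $(\cdots(Q_{g^2})\cdots)_{g^s}$. By (2.4),
$$
w_r(Z_\kappa)\le Cw_{r+s-1}\le C(pL)^{(1-r)/2}.
$$
So $C^{-1}L^{1/4}\mathcal K\subset\mathcal D$, and therefore $\|g-a\|_*\le CL^{-1/4}$. By (5.4),
$$
1\ge|a|^s\ge|\Phi_s(a)|\ge1-CL^{-1/4}.
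$$

The polynomial $Z=Z_a$ satisfies condition $(1,p,\sqrt L)$. By (2.3), $\|Z\|_q\asymp\sqrt q$ for $2\le q\le p\sqrt L$. Formula (5.8), applied to $Z$, gives
$$
EZ^l=(l-1)\big(1+O(L^{-1/8})\big)EZ^{l-2}\quad\text{for even }l\in[pL^{-1/4},pL^{1/4}]. \tag{5.10}
$$

Let $m$ be the largest even integer not exceeding $p$, and put $n=s(m-1)$. Both $n-s$ and $n+s=sm$ are even. We evaluate $E(QZ^n)$ by (5.2). By (2.8), $\|\zeta(Z)\|_n\le C$. So by (5.1) and (5.3) the terms with $r\ne s$ are $O(L^{-1/4}n^sEZ^{n-s})$.

For the term $r=s$ recall that $E\zeta(Z)=a$. Relations (5.5), (2.3) and (2.4) give
$$
\big\|\,\|\zeta(Z)-a\|_*\big\|_n\le C\sup_{|b|\le1}\|Z_b-EZ_b\|_n\le C\sum_{r\ge1}w_{r+1}(Z)n^{r/2}\le CL^{-1/4}.
$$
By (5.4), Hölder's inequality and (5.3), replacing $\Phi_s(\zeta(Z))$ by $\Phi_s(a)$ causes another error $O(L^{-1/4}n^sEZ^{n-s})$. Using (5.10) $s$ times, we conclude that
$$
|E(QZ^n)|\ge(1-CL^{-1/4})\,n^sEZ^{n-s}\ge(1-C'L^{-1/8})\,EZ^{sm}.
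$$
On the other hand, $|E(QZ^n)|\le\|Q\|_m(EZ^{sm})^{1-1/m}$. Hence
$$
\|Q\|_p\ge\|Q\|_m\ge(1-CL^{-1/8})(EZ^{sm})^{1/m}.
$$

Finally iterate (5.10), starting from the smallest even $l_0\ge pL^{-1/4}$, where $EZ^{l_0}\ge c^{l_0}EN^{l_0}$. We obtain
$$
(EZ^{sm})^{1/m}\ge(1-CL^{-1/8})\|N^s\|_m\ge(1-C'L^{-1/8})\|N^s\|_p .
$$
This proves (2.6). ∎

## 6. On the restrictions in the theorems.

**Admissibility cannot be omitted from the lower bound in (1.4).** Let $\xi_1,\xi_2$ be independent standard normal variables, and let $\mathrm{He}_j$ be the monic Hermite polynomials. For large $T$ consider
$$
F_T=\mathrm{He}_3(\xi_1)\xi_2+\tfrac94T^{-2}\xi_1\mathrm{He}_3(\xi_2)-\tfrac12T^{-3}\mathrm{He}_4(\xi_2).
$$
These are four-fold Wiener–Itô integrals with bounded variances. As $T\to\infty$, the coefficients of the polynomial $T^{-1}F_T(u,Tv)$ converge to those of
$$
(u^3-3u)v+\tfrac94uv^3-\tfrac12v^4 .
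$$
The limit has a critical point at $(\frac12,1)$, with value $-\frac34$ and Hessian determinant $-18$. So for large $T$ the polynomial $F_T$ has a non-degenerate saddle point with value $-x_T$, where $x_T\sim\frac34T$.

In suitable local coordinates $F_T=-x_T+z_1z_2$. Hence for small $h$
$$
H(x_T+h)-H(x_T)\ge P(x_T<|F_T|\le x_T+h)\ge c_Th\log(1/h).
$$
But $\eta(x_T+h)-\eta(x_T)=O(h)$ as $h\to0$. Thus no constant makes the lower bound in (1.4) true for all $y>x_T$, although $x_T/\sigma\to\infty$.

**The integral must have a single order.** Take $Q=N-N^3/(3T^2)$, a sum of integrals of orders one and three, and define $\eta$ by means of the norms $w_r(Q)$. Put $y=2T/3$ and $x=y-1/T$. Then $\eta(x)\asymp T^2$, the pair is $K$-admissible for large $T$, and $\eta(y)-\eta(x)$ stays bounded. However,
$$
P(|Q|>x)\ge P(T-\tfrac12<N<T)\ge ce^{-T^2/2},
$$
$$
P(|Q|>y)=P(|N|>2T)\le2e^{-2T^2}.
$$
So the lower bound in (1.4) fails for these polynomials, although the estimates of Theorem B hold for them by [1]. In particular, (1.4) is not a formal consequence of those estimates.

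**The transition intervals.** At levels which are not $L$-regular, several terms of $W$ may be comparable. There we have proved (1.4) for $x\ge C\sigma$, but we have not identified the exact constants. We have also made no attempt to optimize $\alpha$ or the dependence of the constants on $k$.
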